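# High-Accuracy Learning With Halfspaces Is Equivalent to Learning With Errors Under Continuous Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic learning, one-sided reliable learning and fairness auditing of halfspaces are known to be hard under Gaussian marginals, assuming the hardness of Learning With Errors (LWE). We prove a converse and remove the Gaussian assumption. Fix any marginal on $\mathbb R^d$ with a bounded density and exponential tails. Solving any of the three problems to additive error $\epsilon$ is equivalent to solving LWE in dimension $d$ with modulus $\mathrm{poly}(1/\epsilon)$ and noise of bias $\mathrm{poly}(\epsilon)$. Both reductions are polynomial, apart from a factor that does not depend on $\epsilon$. Thus, up to universal constant factors, the optimal exponent of $1/\epsilon$ is the same for all these marginals, for homogeneous and general halfspaces, and for proper and improper algorithms. The lower bounds do not require the marginal to be samplable or computable. At high accuracy we obtain proper algorithms with running time $\epsilon^{-O(d/\log d)}$, and a lower bound of $\epsilon^{-d^{1-o(1)}}$ under the sub-exponential LWE assumption.

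## 1 Introduction

A halfspace is a set $\{x:\langle w,x\rangle\ge t\}$ with $w\neq0$, or the complement of such a set. It is *homogeneous* if $t=0$. About $d/\epsilon^2$ examples suffice to choose a halfspace that fits arbitrarily labeled data to within $\epsilon$ of the optimum. Exhaustive search, however, takes time $(d/\epsilon)^{O(d)}$.

Cryptographic reductions explain part of this gap when the features are Gaussian. They leave open whether another marginal might be easier, and whether cryptography is the only obstacle. In this work we answer both questions in the regime of high accuracy, for three problems.

In each problem we receive i.i.d. examples from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. We compete with a class $\mathcal H$, which consists of either the homogeneous halfspaces or all halfspaces. The algorithm outputs a set $S$ and must succeed with probability $9/10$. It is *proper* if $S\in\mathcal H$. Otherwise $S$ is described by a circuit. The algorithm may be tailored to the marginal $\mathcal D_x$, but it must handle arbitrary labels.

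### 1.1 Agnostically Learning Halfspaces

**Problem 1 (Agnostic Learning).** Let $\mathrm{err}(S)$ be the error of the classifier that predicts $+1$ exactly on $S$. Output $S$ with $\mathrm{err}(S)\le\inf_{H\in\mathcal H}\mathrm{err}(H)+\epsilon$.

**Prior Work on Problem 1:** Under Gaussian marginals, polynomial regression takes time $d^{O(1/\epsilon^2)}$ (Kalai et al., 2008; Diakonikolas et al., 2010). Tikhonov and Vasilyan (2026) gave a proper algorithm with an additional term $(1/\epsilon)^{O(1/\epsilon^{2.5})}$. For small $\epsilon$, both are slower than exhaustive search.

Diakonikolas et al. (2023) and Tiegel (2023) proved lattice-based lower bounds under Gaussian marginals. Huang and Juba (2026) established such bounds for homogeneous halfspaces and asked how much harder general halfspaces are. These proofs start from continuous LWE (see Gupte et al., 2022), whose samples are already Gaussian. We know of no earlier reduction from halfspace learning to LWE.

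### 1.2 One-sided Reliable Learning

**Problem 2 (Positive-Reliable Learning).** Let $p^*$ be the supremum of $\Pr[y=1\mid x\in H]$ over $H\in\mathcal H$ of mass at least $1/2$. Output $S$ of mass at least $1/2-\epsilon$ with $\Pr[y=1\mid x\in S]\ge p^*-\epsilon$.

**Prior Work on Problem 2:** Reliable agnostic learning is due to Kalai et al. (2012). For homogeneous halfspaces under Gaussian marginals, the mass constraint holds automatically. In that case Huang and Juba (2025) achieved conditional error $\tilde O(\sqrt{1-p^*})$ in polynomial time, and Huang and Juba (2026) proved an additive lower bound.

### 1.3 Subgroup Fairness Auditing

**Problem 3 (Fairness Auditing).** The unfairness of $S$ is
$$\mathrm{unf}(S)=\big|\Pr[x\in S]\Pr[y=1]-\Pr[x\in S,\ y=1]\big|.$$
Output $S$ with $\mathrm{unf}(S)\ge\sup_{H\in\mathcal H}\mathrm{unf}(H)-\epsilon$.

**Prior Work on Problem 3:** Kearns et al. (2018) related auditing to weak agnostic learning. Hsu et al. (2024) proved LWE-hardness for general halfspaces under Gaussian marginals, and Huang and Juba (2026) did so for homogeneous ones.

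### 1.4 Our Results

An LWE sample is a pair $(a,\ \langle s,a\rangle/q+z \bmod 1)$, where $a\in\mathbb Z_q^d$ is uniform and $z$ is centered Gaussian noise. The *bias* of the noise is $\rho=\mathbb E\cos 2\pi z$. Let $\mathsf{LWE}_d(Q)$ be the time needed to recover $s$, maximized over primes $q\le Q$ and biases $\rho\ge1/Q$. Throughout, time means circuit size, and $d\ge2$.

**Definition 4 (Regular Marginal).** For $K\geq1$, a distribution on $\mathbb R^d$ is *$K$-regular* if it has a density bounded by $K$ and $\Pr[\|x\|_2>t\sqrt d]\le e^{1-t}$ for all $t$.

The standard Gaussian is $1$-regular. Every isotropic log-concave distribution is $d^{O(d)}$-regular (Lovász and Vempala, 2007). Every bounded density on the ball of radius $\sqrt d$ is regular, however rough it is.

**Theorem 5 (Equivalence With LWE).** There is a universal constant $C$ with the following property. Let $\mathcal D_x$ be $K$-regular. Let $T(\epsilon)$ be the time needed under $\mathcal D_x$ for any one of Problems 1–3, with either choice of $\mathcal H$, properly or improperly. Then, for every $Q\ge Kd^d$,
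$$T(1/Q)\le\big(Q\cdot\mathsf{LWE}_d(Q^C)\big)^C\qquad\text{and}\qquad \mathsf{LWE}_d(Q)\le\big(Q\cdot T(Q^{-C})\big)^C .$$

In particular, for every fixed dimension and every regular marginal, with universal constants,
$$1+\limsup_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)}=\Theta\Big(1+\limsup_{Q\to\infty}\frac{\log \mathsf{LWE}_d(Q)}{\log Q}\Big).$$
So the hardness of LWE is necessary, as well as sufficient, for the exponent of $1/\epsilon$ to grow with the dimension.

The theorem also answers the question of Huang and Juba (2026) in this regime. An improper auditor for homogeneous halfspaces under one regular marginal yields a proper learner for general halfspaces under every regular marginal.

The first reduction is uniform, so algorithms for LWE become algorithms for halfspaces.

**Corollary 6 (Faster Than Exhaustive Search).** Under every $K$-regular marginal, for $\epsilon\le1/(Kd^d)$, Problems 1–3 can be solved properly in time $\epsilon^{-O(d/\log d)}$.

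The usual sub-exponential assumption, stated for circuits as Assumption 10, shows that this is close to optimal.

**Theorem 7 (Hardness Under Every Regular Marginal).** Fix constants $c\ge1$, $a>c-1$ and $\beta<1$. Under Assumption 10, for large $d$ and every $2^{d^c}$-regular marginal, each of Problems 1–3 requires time $\epsilon^{-d^\beta}$ at $\epsilon=2^{-d^a}$.

Hence no family of $2^{\mathrm{poly}(d)}$-regular marginals admits time $2^{\mathrm{poly}(d)}\mathrm{poly}(1/\epsilon)$. With a modulus of continuity, the same reduction reaches much larger $\epsilon$.

**Theorem 8 (Hardness at Low Accuracy).** Fix constants $L\ge1$, $\alpha\in(0,1]$ and $\beta<1$. Suppose that each of the first $n_0$ features satisfies $\mathbb E x_i^2\le1$ and $d_{\rm TV}(x,x+te_i)\le(Lt)^\alpha$ for all $t>0$. Put $k=\min\{n_0,\epsilon^{-2}\}$. Under Assumption 10, for large $k$, each of Problems 1–3 requires time $2^{k^\beta}$.

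The other features may be arbitrary, and no independence is assumed. When $n_0=d$, the theorem excludes polynomial time at $\epsilon=1/\log^{1/2+c}d$ for every $c>0$. This is the range that Huang and Juba (2026) obtained for the Gaussian. Theorems 7 and 8 hold for homogeneous halfspaces and improper algorithms.

Two limitations apply to Theorem 5. Because of the condition $Q\geq Kd^d$, it does not turn a polynomial-time LWE solver into a $\mathrm{poly}(d,1/\epsilon)$-time learner. Also, its LWE instances may be noisier than those used in encryption.

### 1.5 Our Techniques

**From an LWE solver to a learner.** We first use the solver to list the large Fourier coefficients of an arbitrary distribution. We isolate one coefficient by random hashing, as Feldman et al. (2009) did for parities. Over $\mathbb Z_q$, isolation leaves noise with a single harmonic, whereas the solver expects Gaussian noise. We generate each missing harmonic by dividing samples by an integer, and then mix the results.

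The mass of a halfspace is an integral of the Fourier transform along its normal direction. It can therefore vary rapidly only near the directions of large coefficients. This gives a small partition of the directions, on each piece of which the objective is close to a low-degree polynomial.

**From a learner to an LWE solver.** We write LWE samples into the low-order digits of the features, packing digits as in Brakerski et al. (2013). Huang and Juba (2026) obtain a homogeneous halfspace with an advantage by integrating a periodic function against a Gaussian on a half-line. Our features are not Gaussian, so we add a known Gaussian vector to the *secret* and apply their idea at each fixed point $x$.

The digits must also follow the given marginal, which may be impossible to sample. We replace their distribution by an efficiently samplable one that the learner cannot tell apart from it, using the regularity argument of Trevisan et al. (2009).

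## 2 Preliminaries

**Notation:** We write $\mathsf e(t)=e^{2\pi i t}$ and set $\mathrm{sgn}(0)=1$. Densities on $\mathbb Z_q^d$ and $\mathbb R/\mathbb Z$ are relative to the uniform distribution.

Algorithms are randomized Boolean circuits of size $T\ge d$. They read each real input in fixed-point binary, with at most $T$ digits on either side of the point. Our reductions compute with polynomially many digits. Rounding then changes all probabilities by exponentially small amounts, which we ignore.

**Learning With Errors:** We use the problem of Regev (2009), in both its search and decision forms.

**Definition 9 (Search LWE).** In $\mathrm{LWE}(d,q,\rho)$, a secret $s\in\mathbb Z_q^d$ is drawn uniformly. We receive independent samples $(a,\langle s,a\rangle/q+z\bmod 1)$, with $a$ uniform and $z$ an independent centered Gaussian satisfying $\mathbb E\,\mathsf e(z)=\rho$. We must find $s$ with probability $2/3$.

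The density of one sample $(a,b)$ is
$$1+2\sum_{j\ge1}\rho^{j^2}\cos\big(2\pi j(\langle s,a\rangle/q-b)\big).\tag{1}$$

**Assumption 10 (Sub-exponential LWE).** Fix any constants $\kappa$ and $\beta<1$. Let $n$ be large, let $q\le n^\kappa$, and let $s\in\mathbb Z_q^n$ be uniform. No circuit of size $2^{n^\beta}$ distinguishes samples $(a,\langle s,a\rangle+z\bmod q)$ from uniform ones with advantage $2^{-n^\beta}$. Here $z$ is a discrete Gaussian of width $C_0\sqrt n$, for a large constant $C_0$.

This is the non-uniform version of the assumption used by Diakonikolas et al. (2023) and Huang and Juba (2026). Our lower bounds pass through the following problem.

**Definition 11 (Short-Secret LWE).** Let $B\ge1$ and $NB\le q/12$. In $\mathrm{Short}(N,q,B,\rho)$ we receive i.i.d. samples $(a,b)\in\mathbb Z_q^N\times\mathbb R/\mathbb Z$ with $a$ uniform. We must accept with probability at least $2/3$ in every instance of the first case, and at most $1/3$ in every instance of the second.

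- **Alternative hypothesis:** $b=\langle s,a\rangle/q+z$ for a fixed $s\in\mathbb Z^N$ with $\|s\|_\infty\le B$. The noise is independent of $a$, and $\chi=\mathbb E\,\mathsf e(z)$ satisfies $|\chi|\ge\rho$ and $|\arg\chi|\le\pi/6$.
- **Null hypothesis:** $b$ is independent of $a$, and $\mathbb E\,\mathsf e(b)=0$.

**Lemma 12.** Under Assumption 10, for every $\beta<1$, large $N$ and prime $q\in[N^8,2N^8]$, the problem $\mathrm{Short}(N,q,1,1/2)$ requires time $2^{N^\beta}$.

The proof combines standard arguments and is given in Appendix A.

## 3 Identifying Halfspaces With an LWE Solver

In this section $\mathcal D_x$ is $K$-regular and $\epsilon\le1/(Kd^d)$. Call a quantity *moderate* if it is at most $\epsilon^{-O(1)}$, with a universal exponent. Since $\ln^d(1/\epsilon)\le d!/\epsilon$, every quantity of the form $(d\ln(1/\epsilon))^{O(d)}$ is moderate. Call an algorithm *efficient* if its time is polynomial in $1/\epsilon$ and $\mathsf{LWE}_d(Q')$ for a moderate $Q'$.

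**Proposition 13 (A Short List of Halfspaces).** An efficient algorithm outputs, with probability $0.95$, a list of halfspaces with the following property. For every halfspace $H$ there is a listed $H'$, homogeneous if $H$ is, such that
$$\big|\Pr[x\in H,\ y=c]-\Pr[x\in H',\ y=c]\big|=O(\epsilon)\qquad(c=\pm1).$$

*Proof.* **Normalization.** Let $R=d\ln(e/\epsilon)$. We condition on $\|x\|_1\le R$, which fails with probability at most $\epsilon$, and divide $x$ by $R$. Let $P_0$ be the resulting marginal. Let $P_1$ be the marginal obtained by also discarding each negative example with probability $1/2$. Both have density at most $K_1=4KR^d$, which is moderate. Moreover,
$$\Pr[x\in H,\ y=1]=(1+\Pr[y=1])P_1(H)-P_0(H).$$
It therefore suffices to match $P_0(H)$ and $P_1(H)$.

Write $H_{w,t}=\{x:\langle w,x\rangle\ge t\}$. We may assume $\|w\|_\infty=1$ and $|t|\le1$. The density bound gives
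$$P_i\big(|\langle w,x\rangle-t|\le\delta\big)\le2^dK_1\delta.\tag{2}$$
Let $\Omega$ be the least power of two above $(2^dK_1/\epsilon)^2$. By (2), moving $t$ or $w$ by $1/\Omega$ in the sup norm changes $P_i(H_{w,t})$ by at most $\epsilon$. So we restrict $t$ to multiples of $1/\Omega$, which include $0$.

**Frequency representation.** Define
$$S_\Lambda(\theta)=\frac12+\frac1\pi\int_0^\Lambda\frac{\sin2\pi\lambda\theta}{\lambda}\,d\lambda,\qquad F_i(\omega)=\mathbb E_{P_i}\,\mathsf e(\langle\omega,x\rangle),$$
and put $A_{i,\Lambda}(w,t)=\mathbb E_{P_i}S_\Lambda(\langle w,x\rangle-t)$. The standard estimate for the sine integral gives $|S_\Lambda(\theta)-\mathbb 1[\theta\ge0]|\le\min\{1,1/(\Lambda|\theta|)\}$. Using (2) with $\delta=\Omega^{-1/2}$, we obtain
$$|P_i(H_{w,t})-A_{i,\Omega}(w,t)|\le2\epsilon.\tag{3}$$
For $\Lambda\le\Omega$ we also have
$$|A_{i,\Omega}(w,t)-A_{i,\Lambda}(w,t)|\le\int_\Lambda^\Omega|F_i(\lambda w)|\,\frac{d\lambda}\lambda.\tag{4}$$
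Put $\tau=\epsilon/\ln\Omega$. Apply Lemma 14 below to $P_0$ and $P_1$, and let $W$ be the union of the two lists.

**Partitioning the directions.** Mark the direction $\omega'/\|\omega'\|_\infty$ of each nonzero $\omega'\in W$. Tile the $2d$ facets of $[-1,1]^d$ by cubes of side $1/2$. Whenever a cube has side $\ell>1/\Omega$ and lies within sup-distance $2\ell$ of a marked direction, split it into $2^{d-1}$ equal cubes.

At each of the at most $\log_2\Omega$ levels, one marked direction causes at most $2d\cdot6^{d-1}$ splits. The number of final cubes is thus $|W|+1$ times a moderate factor.

Let $w$ lie in a final cube of side $\ell$, and let $1/\ell<\lambda\le\Omega$. We claim that $|F_i(\lambda w)|<\tau$. Otherwise some $\omega'\in W$ has $\|\omega'-\lambda w\|_\infty\le1$. Then $\omega'\ne0$, and its direction is within $2/\lambda<2\ell$ of $w$. The cube would then have been split.

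By the claim, (3) and (4), throughout this cube we have
$$|P_i(H_{w,t})-A_{i,1/\ell}(w,t)|\le3\epsilon .$$

**Searching a cube.** Fix $t$ and a final cube with corner $w_0$. Write $w=w_0+\ell v$, so that $|\langle v,x\rangle|\le1$. Differentiating under the integral gives $|S_\Lambda^{(j)}|\le(2\pi\Lambda)^j$ for $j\ge1$. Hence the degree-$k$ Taylor polynomial of $A_{i,1/\ell}$ in $v$ has error at most $(2\pi)^{k+1}/(k+1)!\le\epsilon$, for $k=O(\log(1/\epsilon))$.

This polynomial has at most $(k+1)^d$ coefficients. Each is the $P_i$-expectation of an explicit function bounded by $e^{2\pi}$. We estimate each to within $\epsilon/(k+1)^d$ by sampling, with total failure probability $0.01$ over all cubes and thresholds. This gives rational polynomials $\Pi_0,\Pi_1$ with $|\Pi_i(v)-P_i(H_{w,t})|\le5\epsilon$ on the cube.

For each pair $c_0,c_1\in[0,1]$ of multiples of $\epsilon$, we decide whether the cube contains a point with $|\Pi_i(v)-c_i|\le6\epsilon$ for both $i$. Feasibility of $m$ polynomial inequalities of degree $k$ in $d$ real variables is decidable in time $(mk)^{O(d)}$ times a polynomial in the bit length (Renegar, 1992). This cost is moderate. If the system is feasible, bisection finds a point $w'$ of the cube within $1/\Omega$ of a solution, and we list $H_{w',t}$.

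Every $H_{w,t}$ makes one of these systems feasible, with $|c_i-P_i(H_{w,t})|\le\epsilon$. The halfspace listed for that system has the same $t$ and satisfies $|P_i(H_{w',t})-c_i|\le12\epsilon$. ∎

It remains to locate the large frequencies. We first move them onto a grid.

**Lemma 14 (Locating Large Frequencies).** Let $P$ be a distribution on $\{\|x\|_1\le1\}$ with density at most $K_1$, and let $F(\omega)=\mathbb E_P\,\mathsf e(\langle\omega,x\rangle)$. Suppose $K_1$, $\Omega$ and $1/\tau$ are moderate. From samples of $P$, an efficient algorithm outputs a list $W$. With probability $0.99$, every $\omega$ with $\|\omega\|_\infty\le\Omega$ and $|F(\omega)|\ge\tau$ is within sup-distance $1$ of $W$.

*Proof.* Consider a unit cube with integer corners that contains such an $\omega$. On this cube, $F$ is within $\tau/20$ of its Taylor polynomial $\Pi$ of degree $k=O(\log(2/\tau))$. Let $M\ge0.95\tau$ be the maximum of $|\Pi|$ there. Markov's inequality for polynomials bounds each partial derivative of $\Pi$ by $2k^2M$.

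Put $G=2dk^2$, and round the maximizer to a point $s/G$ with $s\in\mathbb Z^d$. This changes $\Pi$ by at most $M/2$. Hence $|F(s/G)|\ge0.425\tau$, and $\|s\|_\infty\le G(\Omega+1)$.

Choose a moderate prime $q\ge100\,dG(\Omega+1)/\tau$, and set $X=\lfloor qx/G\rfloor\bmod q$. Each value of $X$ comes from a single cell of side $G/q$. So $X$ has density at most $K_1G^d$, which is moderate.

The phases $\langle s,X\rangle/q$ and $\langle s,x\rangle/G$ differ modulo $1$ by at most $\|s\|_1/q\le\tau/100$. Therefore $|\mathbb E\,\mathsf e(\langle s,X\rangle/q)|\ge\tau/3$. Lemma 15 lists all such residues. We lift them to $(-q/2,q/2)^d$ and divide by $G$. ∎

The next lemma is the only place where the solver is called.

**Lemma 15 (Large Fourier Coefficients From LWE).** Let $q$ be prime, and let $X\in\mathbb Z_q^d$ have density $p\le K_2$. Write $\hat p(s)=\mathbb E\,\mathsf e(-\langle s,X\rangle/q)$. Let $\tau\in(0,1)$, and suppose $\mathrm{LWE}(d,q,\tau/4)$ can be solved in time $T$. Then, from samples of $X$, in time $\mathrm{poly}(T,K_2,q,1/\tau)$, we can output a list that with probability $0.99$ contains every $s$ with $|\hat p(s)|\ge\tau$.

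*Proof.* Parseval's identity gives $\sum_s|\hat p(s)|^2\le K_2$, so there are at most $K_2/\tau^2$ such $s$. We always list $0$. It suffices to give a procedure that outputs any fixed such $s\ne0$ with inverse-polynomial probability, and to repeat it. Let $\eta=c/T$ for a small constant $c$.

**Isolating one coefficient.** Let $k\ge0$ be least with $q^{k+1}\ge4K_2/\eta^2$. Draw $v_0,\dots,v_k\in\mathbb Z_q^d$ uniformly, once. For each sample $X$, draw fresh uniform $t_0,\dots,t_k\in\mathbb Z_q$ and a fresh $\zeta\in\mathbb R/\mathbb Z$ with density $1+\cos2\pi\zeta$. Set
$$a=X+\sum_{i}t_iv_i,\qquad b=t_0/q+\zeta .$$
Let $V_j$ be the set of $s'$ with $\langle s',v_0\rangle=j$ and $\langle s',v_i\rangle=0$ for all $i\ge1$. Expanding $p$ in characters and averaging over the $t_i$ shows that $(a,b)$ has density
$$\sum_{s'\in V_0}\hat p(s')\,\mathsf e(\langle s',a\rangle/q)+\mathrm{Re}\sum_{s'\in V_1}\hat p(s')\,\mathsf e(\langle s',a\rangle/q-b).$$

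With probability $q^{-k-1}$ we have $s\in V_1$. Condition on this event. Then $js\in V_j$ for every $j$, so the only multiples of $s$ in these sums are $0\in V_0$ and $s\in V_1$. Any other $s'$ is linearly independent of $s$, and lies in $V_0\cup V_1$ with probability $2q^{-k-1}$.

With probability at least $1/2$, those other terms therefore have total squared weight at most $4K_2q^{-k-1}\le\eta^2$. By Cauchy–Schwarz, $(a,b)$ is then within total variation $\eta$ of the density
$$1+\kappa\cos2\pi\big(\langle s,a\rangle/q-b+\phi\big),\qquad\text{where }\hat p(s)=\kappa\,\mathsf e(\phi),\ \kappa\in[\tau,1].$$

**Making the noise Gaussian.** Suppose first that $\kappa$ and $\phi$ are known. Subtracting $\phi$ from $b$ gives the case $j=1$ of the density
$$p_j(a,b)=1+\kappa\cos\big(2\pi j(\langle s,a\rangle/q-b)\big).$$
If $q\nmid j$, we map a sample of $p_1$ to $(j^{-1}a,(b+l)/j)$, with $l$ uniform in $\{0,\dots,j-1\}$. The result has density $p_1(ja,jb)=p_j(a,b)$. If $q\mid j$, then $p_j$ does not depend on $s$, and we sample it directly.

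Let $\rho=\tau/4$. For each $j\geq1$, we use $p_j$ with probability $2\rho^{j^2}/\kappa$. These probabilities sum to at most $2/3$. With the remaining probability we output a uniform pair. The mixture has exactly the LWE density (1), with secret $s$.

Dropping the terms with $j>\log_2(1/\eta)$ costs $O(\eta)$ in total variation. So does replacing $\kappa$ and $\phi$ by values that are correct to within $\eta\tau$ and $\eta$, respectively. Random guesses from a grid are this accurate with probability at least a constant times $\eta^2\tau$.

Finally, we add $\langle s_0,a\rangle/q$ to every $b$, for a single uniform $s_0$, which makes the secret uniform. The solver reads at most $T$ samples. It therefore returns $s+s_0$ with probability at least $2/3-O(T\eta)\ge1/2$. ∎

## 4 Existence of a Non-trivial Homogeneous Halfspace Under Any Marginal

We now turn to the opposite reduction. The following bound holds at each point separately, so it can be averaged over any marginal.

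For $\xi\in\mathbb R^n$, let $a(\xi)\in\mathbb Z_q^{n\times h}$ hold the first $h$ base-$q$ digits of the fractional part of each $\xi_i$.

**Proposition 16 (Pointwise Advantage).** Let $s\in\mathbb Z^{n\times h}$ satisfy $\|s\|_\infty\le B$, where $B\ge1$ and $nhB\le q/12$. Let $\chi\in\mathbb C$ satisfy $|\arg\chi|\le\pi/6$, and put $\Gamma=2Bq^{h-1}$.

Obtain $s'$ by multiplying the entries of $s$ by independent uniform signs, and draw $g\sim\mathcal N(0,\Gamma^2I_n)$. Define
$$w_i=g_i+\sum_{j=1}^h s'_{ij}q^{j-1},\qquad Y(\xi)=\mathrm{Im}\Big[\chi\,\mathsf e\big(\langle s',a(\xi)\rangle/q+\langle g,\xi\rangle\big)\Big].$$
Then, for every $\xi$ with $\|\xi\|_2\ge1$,
$$\mathbb E_{s',g}\big[Y(\xi)\,\mathrm{sgn}\langle w,\xi\rangle\big]\ge\frac{0.03\,|\chi|}{\Gamma\|\xi\|_2}.$$

*Proof.* Modulo $1$, the number $q^{j-1}\xi_i$ is within $1/q$ of $a_{ij}(\xi)/q$. Hence
$$Y(\xi)=\mathrm{Im}[\chi'\,\mathsf e(Z)],\qquad Z=\langle w,\xi\rangle,\quad \chi'=\chi\,\mathsf e(\psi),$$
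where $\psi$ does not depend on $g$ and $|\psi|\le nhB/q\le1/12$. Thus $|\arg\chi'|\le\pi/3$, and so $\mathrm{Re}\,\chi'\ge|\chi|/2$.

Given $s'$, the variable $Z$ is Gaussian with standard deviation $\nu=\Gamma\|\xi\|_2\ge2$ and mean $\mu=\sum_{i,j}s'_{ij}q^{j-1}\xi_i$. Let $\varphi$ be its density. Lemma 17 gives
$$\mathbb E_g[Y(\xi)\,\mathrm{sgn}Z]\ge|\chi|\Big(\frac{\varphi(0)}{2\pi}-\frac{0.04}{\nu^2}\Big).$$
The signs are independent, so $\mathbb E\mu^2\le\frac43B^2q^{2h-2}\|\xi\|_2^2=\nu^2/3$. Using $e^{-t}\ge1-t$, we get $\mathbb E\varphi(0)\ge\frac56/(\sqrt{2\pi}\,\nu)$. The average of the right side is therefore at least $|\chi|(0.052-0.02)/\nu$. ∎

**Lemma 17 (Signed Gaussian Fourier Integral).** If $Z\sim\mathcal N(\mu,\nu^2)$ has density $\varphi$, then
$$\big|\mathbb E[\mathrm{sgn}(Z)\,\mathsf e(Z)]-i\varphi(0)/\pi\big|\le0.04/\nu^2 .$$

*Proof.* Let $I[f]=\int\mathrm{sgn}(t)\,\mathsf e(t)f(t)\,dt$. Integrating by parts on each half-line gives $I[f]=\frac i\pi f(0)+\frac i{2\pi}I[f']$. Applying this twice,
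$$I[\varphi]=\frac{i\varphi(0)}\pi-\frac{\varphi'(0)}{2\pi^2}-\frac{I[\varphi'']}{4\pi^2}.$$
We have $\|\varphi'\|_\infty\le1/(4\nu^2)$ and $\|\varphi''\|_1=4\|\varphi'\|_\infty\le1/\nu^2$. The error is thus at most $3/(8\pi^2\nu^2)$. ∎

## 5 Hardness of Identifying Halfspaces Under Continuous Marginals

We prove one indistinguishability theorem and then derive the results of Section 1.4. Lemmas 19 and 20 are proved in Appendix B.

### 5.1 Indistinguishability

Fix $n\le d$ and a power of two $r\le1$, and let $\xi=(x_1,\dots,x_n)/r$. The *fine part* of $x$ is $u=\xi-\lfloor\xi\rfloor\in[0,1)^n$. The *coarse part* is $\bar x=(\lfloor\xi\rfloor,x_{n+1},\dots,x_d)$.

**Definition 18 (Spread Marginal).** A marginal is *$(n,r,R,J)$-spread* if there is a set $\mathcal G\subseteq\mathbb R^d$ of mass at least $1/2$ such that:

- $r\le\|(x_1,\dots,x_n)\|_2\le R$ on $\mathcal G$;
- almost surely, $\Pr[x\in\mathcal G,\ u\in A\mid\bar x]\le J\cdot\mathrm{vol}(A)$ for all Borel sets $A$.

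**Lemma 19.**

(a) A $K$-regular marginal is $(d,r,3\sqrt d,4K(9\sqrt d)^d)$-spread for some $r\ge K^{-1/d}/16$.

(b) A marginal as in Theorem 8 is $(n,r,3\sqrt n,2^{O(nr^\alpha)})$-spread for all $n\le n_0$ and all $r$ below a constant.

A *$\gamma$-detector* for $\mathcal D_x$ distinguishes the following cases, with error at most $1/3$ in each.

- **Alternative hypothesis:** $\mathbb E[y\,\mathrm{sgn}\langle w,x\rangle]\ge\gamma$ for some $w\ne0$.
- **Null hypothesis:** $y$ is a fair coin independent of $x$.

**Lemma 20.** If any version of Problems 1–3 can be solved in time $T$ at an accuracy $\epsilon\le\gamma/20$, then there is a $\gamma$-detector of size $\mathrm{poly}(T,1/\gamma)$.

**Theorem 21 (Indistinguishability Under Spread Marginals).** Let $\mathcal D_x$ be $(n,r,R,J)$-spread, let $N=nh$, and let
$$\gamma\le\frac{\rho\,r}{600\,BRq^{h-1}}.$$
If $\mathcal D_x$ has a $\gamma$-detector of size $T$, then $\mathrm{Short}(N,q,B,\rho)$ can be solved in time $\mathrm{poly}(T,J,N,\log q,1/\gamma)$.

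*Proof.* Remove from $\mathcal G$ the points whose coarse part has $\Pr[\mathcal G\mid\bar x]<1/4$. Now $\mathcal G$ has mass at least $1/4$. Given $\mathcal G$ and $\bar x$, the fine part has a density $p_{\bar x}\le4J$. We attach to each $x$ the flag $c=\mathbb 1[x\in\mathcal G]$.

By majority vote, reduce the error of the detector to $\gamma/10$. Let $m$ be the number of examples it then reads.

**An ideal trial.** Draw $g$ as in Proposition 16, together with a pattern of random signs. Apply these signs to the vector $a$ of every input sample. Under the alternative hypothesis, this replaces $s$ by $s'$.

To generate one example, draw $(c,x)$ from the flagged marginal. If $c=0$, label $x$ by a fair coin. If $c=1$, keep only $\bar x$ and proceed as follows.

1. Take a fresh input sample $(a,b)$. Draw $u\in[0,1)^n$ uniformly subject to $a(u)=a$.
2. Keep $u$ with probability $p_{\bar x}(u)/(4J)$. Otherwise return to step 1.
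3. Output the point with parts $\bar x$ and $u$, with a random label of mean $\sin2\pi(b+\langle g,\xi\rangle)$.

The trial runs the detector on $m$ such examples.

Step 1 makes $u$ uniform, so the examples have marginal exactly $\mathcal D_x$. Step 2 does not look at $b$. Under the null hypothesis the labels are therefore fair coins, and the trial accepts with probability at most $\gamma/10$.

Under the alternative hypothesis, $\mathbb E[y\mid x]=c\,Y(\xi)$. On $\mathcal G$ we have $1\le\|\xi\|_2\le R/r$. Pad $w$ with zeros. Proposition 16 gives
$$\mathbb E_{s',g}\ \mathbb E[y\,\mathrm{sgn}\langle w,x\rangle]\ge\frac14\cdot\frac{0.03\,\rho\,r}{2Bq^{h-1}R}\ge2\gamma .$$
The inner expectation is at most $1$, so it is at least $\gamma$ with probability at least $\gamma$. The trial then accepts with probability at least $0.9\gamma$.

**An efficient trial.** We replace the flagged marginal by the simulator of Lemma 22 below. In step 2 we keep $u$ with probability $f(u)$, where $f$ comes from the chosen entry. This takes at most $8J$ attempts in expectation, so we can cut it off after polynomially many.

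For the analysis, fix $s'$, $g$ and the noise distribution. The ideal and efficient trials label a flagged point by the same rule: its mean is $c\,Y(\xi)$ under the alternative, and $0$ under the null. With $s'$, $g$ and $\chi$ hard-wired, a circuit of size $\mathrm{poly}(N,\log(qJ/(\gamma\eta)))$ computes this mean to within $\eta$. The exception is a set of $u$ of volume $\eta/J$ around the base-$q$ digit boundaries, which has probability $O(\eta)$ in both trials.

Now replace the $m$ examples one at a time. At each step, fix the other examples and all coins by averaging. What remains is a test on one flagged point, of size $S=\mathrm{poly}(T,N,\log(qJ/(\gamma\eta)))$. We apply Lemma 22 with this $S$, and with $\eta$ a small multiple of $\gamma/m$. The acceptance probability then changes by $O(m\eta)\le\gamma/10$.

The efficient trial thus accepts with probability at least $0.8\gamma$ under the alternative, and at most $0.2\gamma$ under the null. We separate the two cases with $O(1/\gamma^2)$ independent trials. ∎

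A *simulator* is a list of entries. Each entry is either a point with flag $0$, or a pair $(\bar x,f)$ with flag $1$. Here $f:[0,1)^n\to[0,1]$ is given by a circuit and satisfies $\int f\ge1/(8J)$. To sample from the simulator, choose a uniform entry. For a pair, draw the fine part with density proportional to $f$.

**Lemma 22 (Simulating the Marginal).** For all $S\ge d$ and $\eta\in(0,1)$, there is a simulator of size $\mathrm{poly}(S,J,1/\eta,\log(R/r))$ that no circuit of size $S$ distinguishes from the flagged marginal with advantage $\eta$, given one sample.

*Proof.* There are $2^{\mathrm{poly}(S)}$ deterministic tests. Draw $\mathrm{poly}(S/\eta)$ flagged points, and for those with flag $1$ resample the fine part from $p_{\bar x}$. By Hoeffding's inequality and a union bound, for some outcome of the draw this mixture fools every test to within $\eta/2$. We store only the digits that a test can read, together with $\lfloor\xi\rfloor$ for the flagged points.

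For each listed $\bar x$, put $f^*=p_{\bar x}/(4J)$ and $\eta'=\eta/(32J)$. Start from $f=0$. While some test $\Phi$, viewed as a function of $u$, has $|\int(f^*-f)\Phi|>\eta'$, add $\pm\eta'\Phi$ to $f$ with the matching sign and clip to $[0,1]$. Each step lowers $\|f^*-f\|_2^2$ by at least $\eta'^2$. So there are at most $\eta'^{-2}$ steps, and $f$ has a circuit of the required size.

The constant test gives $|\int f-1/(4J)|\le\eta'$. Hence $\int f\geq1/(8J)$, and no test distinguishes $f/\!\int\! f$ from $p_{\bar x}$ with advantage above $8J\eta'<\eta/2$. ∎

### 5.2 Equivalence With LWE

*Proof of Theorem 5.* For the first inequality, apply Proposition 13 with $\epsilon$ a small constant multiple of $1/Q$. On fresh examples, estimate $\Pr[x\in H',\,y=\pm1]$ to within $\epsilon$ for each listed $H'\in\mathcal H$, and output the best one. For Problem 2, consider only halfspaces of estimated mass at least $1/2-O(\epsilon)$. All three objectives are Lipschitz in these two probabilities on the relevant range. So the output is a proper solution of accuracy $1/Q$.

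For the second inequality, take an instance of $\mathrm{LWE}(d,q,\rho)$ with $q\le Q$ and $\rho\ge1/Q$. If $q<12d$, exhaustive search takes time $\mathrm{poly}(q^d,1/\rho)=Q^{O(1)}$.

Otherwise put $B=\lfloor q/(12d)\rfloor$. Apply Lemma 19(a), Lemma 20 and Theorem 21 with $n=N=d$ and $h=1$. Both $J$ and $1/\gamma$ can be taken to be $Q^{O(1)}$. We thus solve $\mathrm{Short}(d,q,B,\rho)$ in time $\mathrm{poly}(Q,T(Q^{-C}))$. We amplify this solver so that all the calls below that satisfy its promise are correct with probability $9/10$.

To test whether $s_i=v$, we use the transformation of Regev (2009). Map each sample $(a,b)$ to $(a+le_i,\ b+lv/q)$, with a fresh uniform $l\in\mathbb Z_q$. If $v=s_i$, the distribution is unchanged. Otherwise the second component is a uniform multiple of $1/q$ plus noise, independent of the first, so the null hypothesis holds.

Next, cover $\mathbb Z_q^d$ by at most $(12d)^d=Q^{O(1)}$ boxes $s_0+[-B,B]^d$. For each center $s_0$, subtract $\langle s_0,a\rangle/q$ from the transformed samples and run the solver. If $v=s_i$, the box containing $s$ leads to acceptance. If $v\neq s_i$, every box gives a null instance. Trying all $i$ and $v$ recovers $s$. ∎

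*Proof of Corollary 6.* We apply the method of Blum et al. (2003). Split the coordinates into $t=\lceil\frac12\log_2d\rceil$ blocks. For each of $t-1$ blocks in turn, form disjoint pairs of samples that agree on that block, and subtract.

The resulting samples are independent LWE samples for the remaining block, with bias $\rho^{2^{t-1}}\ge\rho^{\sqrt d}$. We recover that block by exhaustive search, and repeat for every block. The time is $\mathrm{poly}(d,q^{\lceil d/t\rceil},\rho^{-\sqrt d})$. So $\mathsf{LWE}_d(Q)\le Q^{O(d/\log d)}$, and Theorem 5 applies. ∎

### 5.3 Lower Bounds From Sub-exponential LWE

In both proofs we take $B=1$, $\rho=1/2$, and $q$ as in Lemma 12. Let $T$ be the time of an algorithm for one of Problems 1–3.

*Proof of Theorem 7.* Use Lemma 19(a), with $h=\lceil d^a/\log^2d\rceil$ and $N=dh$. Then $\log(Rq^{h}/r)=o(d^a)$, so Theorem 21 allows $\gamma=20\epsilon$. Together with Lemmas 12 and 20, it gives
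$$N^{\beta'}\le O\big(\log T+d^c+d\log d+d^a\big)\qquad\text{for every }\beta'<1.$$
Here $N=d^{1+a-o(1)}$. Since $1+a>c$, we can choose $\beta'$ with $(1+a)\beta'>\max\{c,\ a,\ a+\beta\}$. Then $\log_2T\ge d^{a+\beta}$ for large $d$. ∎

*Proof of Theorem 8.* Fix a small $\delta>0$. Take $h=1$, $n=N=\lfloor k^{1-3\delta}\rfloor$ and $r=\Theta(n^{-\delta})$. By Lemma 19(b), $\log J=O(n^{1-\alpha\delta})$.

Theorem 21 allows $\gamma=\Theta(n^{-1/2-\delta})$. For large $k$, this exceeds $20k^{-1/2}\ge20\epsilon$. Lemmas 12 and 20 then give $n^{\beta'}\le O(\log T+n^{1-\alpha\delta}+\log n)$ for every $\beta'<1$.

Taking $\beta'>1-\alpha\delta$ yields $\log_2 T\ge n^{1-\alpha\delta}$. This is at least $k^\beta$ when $\delta$ is small enough. ∎

## 6 Future Work

The main remaining question is whether a polynomial-time LWE solver gives a $\mathrm{poly}(d,1/\epsilon)$-time improper learner, even under Gaussian marginals. Our reduction already loses an exponential factor in Lemma 14, where a real frequency is rounded to a grid.

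It would also be interesting to restrict the first inequality of Theorem 5 to low-noise LWE, which would connect the hardness of learning halfspaces to public-key encryption. Finally, our lower bounds need the fine digits of some features to have nearly full entropy. We do not know whether high entropy alone suffices.

## References

- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.
- I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.
- I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.
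- V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.
- D. Hsu, J. Huang, B. Juba. Distribution-specific auditing for subgroup fairness. *FORC*, 2024.
- J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.
- J. Huang, B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
- A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
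- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. *RANDOM*, 2005.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

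## A Omitted Proofs of Section 2

We use the leftover hash lemma in the following form (Dodis et al., 2008). Let $v$ be uniform on a set of $2^M$ vectors that are distinct modulo the prime $q$, and let $\lambda(v)$ take at most $L$ values. Let $A$ be an independent uniform matrix over $\mathbb Z_q$ with $N$ rows. Then $(A,Av,\lambda(v))$ is within total variation $\sqrt{Lq^N2^{-M}}$ of $(A,\text{uniform},\lambda(v))$.

*Proof of Lemma 12.* The first step follows Goldwasser et al. (2010), and the second follows Lyubashevsky (2005).

**Shortening the secret.** Put $M=N^2$ and $n=\lfloor N/(2\log_2q)\rfloor$. Let $A\in\mathbb Z_q^{M\times N}$, $s\in\{\pm1\}^N$ and $z\in\{-N^5,\dots,N^5\}^M$ be uniform. We show that $(A,As+z)$ is pseudorandom.

Let $U\in\mathbb Z_q^{M\times n}$, $V\in\mathbb Z_q^{n\times N}$ and $t\in\mathbb Z_q^n$ be uniform. Let the entries of $E\in\mathbb Z^{M\times N}$ and $z'\in\mathbb Z^M$ be noise terms as in Assumption 10. Put $A'=UV+E$. Then
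$$\begin{aligned}(A,\ As+z)&\approx(A',\ UVs+Es+z)\approx(A',\ UVs+z'+z)\\&\approx(A',\ Ut+z'+z)\approx(A',\ \text{uniform})\approx(A,\ \text{uniform}).\end{aligned}$$

- The first and last steps apply Assumption 10 once for each column. The fourth applies it once.
- For the second step, all entries of $E$ and $z'$ have magnitude at most $N$ with probability $1-o(1)$. Then $\|Es-z'\|_1\le2N^4$, and shifting $z$ by this vector costs $O(1/N)$ in total variation.
- The third step is the leftover hash lemma for $Vs$, since $q^n\le2^{N/2}$.

Since $n=N^{1-o(1)}$, circuits of size $2^{O(N^\beta)}$ have advantage $o(1)$ between the two ends of this chain.

**Producing many samples.** Given a pair $(A,b)$, generate samples $(A^\top v,\ \langle v,b\rangle/q)$ with fresh uniform $v\in\{0,1\}^M$.

If $b=As+z$, the noise in such a sample is $\langle v,z\rangle/q\in[-1/12,1/12]$. Its value of $\chi$ therefore has modulus at least $1/2$ and argument at most $\pi/6$ in absolute value. For fixed $z$, apply the leftover hash lemma with $\lambda(v)=\langle v,z\rangle$. It shows that each sample is within expected distance $\sqrt{q^{N+1}2^{-M}}\le2^{-3N}$ of an alternative-hypothesis sample.

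If $b$ is uniform, the same bound holds for a null-hypothesis sample. A solver of size $2^{N^\beta}$ would thus distinguish the two ends of the chain with advantage $1/3-o(1)$, a contradiction. ∎

## B Omitted Proofs of Section 5

*Proof of Lemma 19.* (a) Take $R=3\sqrt d$ and a power of two $r\in(K^{-1/d}/16,\ K^{-1/d}/8]$. Then $\Pr[\|x\|_2>R]\le e^{-2}$ and $\Pr[\|x\|_2<r]\le K(2r)^d\le1/16$.

At most $(3R/r)^d$ grid cells of side $r$ meet the ball of radius $R$. Discard those of mass below $\frac14(r/3R)^d$, which loses mass at most $1/4$. Let $\mathcal G$ be what remains of the shell $r\le\|x\|_2\le R$. It has mass above $1/2$. In each remaining cell, $u$ has conditional density at most $Kr^d\cdot4(3R/r)^d=4K(9\sqrt d)^d$.

(b) List the binary digits of $u$ as $b_1,b_2,\dots$, starting with the first digit of every coordinate, then the second, and so on. Put
$$\Delta_l=\big|2\Pr[b_l=1\mid\bar x,b_1,\dots,b_{l-1}]-1\big|.$$
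Suppose $b_l$ is digit $j$ of coordinate $i$. Translation by $r2^{-j}e_i$ maps $\{b_l=0\}$ onto $\{b_l=1\}$, and it preserves $\bar x$ and all other digits. Hence $\mathbb E\Delta_l\le2(Lr2^{-j})^\alpha$. Summing over $i$ and $j$ gives $\mathbb E\sum_l\Delta_l\le\lambda$, where $\lambda=2n(Lr)^\alpha/(2^\alpha-1)$.

Let $\mathcal G$ be the set where $\sum_l\Delta_l\le8\lambda$, $|x_1|\ge r$ and $\|(x_1,\dots,x_n)\|_2\le3\sqrt n$. By Markov's inequality, the first and third conditions fail with probability at most $1/8$ and $1/9$. Comparing $(-r,r)$ with seven disjoint translates gives $\Pr[|x_1|<r]\le1/8+(14Lr)^\alpha\le1/4$. So $\mathcal G$ has mass above $1/2$.

Fix $\bar x$ and a dyadic cube $A\subseteq[0,1)^n$. If $A$ contains the fine part of a point of $\mathcal G$ with this coarse part, the chain rule over the digits that define $A$ gives
$$\Pr[u\in A\mid\bar x]\le\mathrm{vol}(A)\prod_l(1+\Delta_l)\le e^{8\lambda}\mathrm{vol}(A).$$
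Otherwise $\Pr[x\in\mathcal G,\ u\in A\mid\bar x]=0$. The bound extends from dyadic cubes to open sets, and then to Borel sets. ∎

*Proof of Lemma 20.* Run the algorithm with the labels $y$ and with the labels $-y$. On fresh examples, estimate $\mathbb Ey$, and $\mathbb E[y\mathbb 1_S]$ for both output sets $S$, to within $\gamma/50$. Accept if some estimate exceeds $\gamma/40$ in magnitude. Under the null hypothesis all three quantities are zero.

Under the alternative hypothesis we may assume $|\mathbb Ey|<\gamma/20$, since otherwise we accept. Let $H=\{\langle w,x\rangle\ge0\}$. Then $\mathbb E[y\mathbb 1_H]$ and $\mathbb E[-y\mathbb 1_{H^c}]$ are both at least $0.475\gamma$.

- In Problem 1, $\mathbb E[y(2\mathbb 1_S-1)]\ge\gamma-2\epsilon$. So $\mathbb E[y\mathbb 1_S]\ge0.4\gamma$.
- In Problem 2, one of $H$ and $H^c$ has mass at least $1/2$. The corresponding run returns a set of mass at least $0.45$ with $|\mathbb E[y\mid S]|\ge0.475\gamma-2\epsilon$. So $|\mathbb E[y\mathbb 1_S]|\ge0.16\gamma$.
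- In Problem 3, $\mathrm{unf}(S)=|\mathrm{Cov}(y,\mathbb 1_S)|/2$. Thus $|\mathrm{Cov}(y,\mathbb 1_S)|\ge0.425\gamma-2\epsilon$, and $|\mathbb E[y\mathbb 1_S]|\ge0.27\gamma$.

In each case the detector accepts with probability at least $2/3$. ∎
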